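\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\sM}{\mathsf M}
\newcommand{\sK}{\mathsf K}
\newcommand{\sT}{\mathsf T}
\newcommand{\bb}{\mathsf b}
\newcommand{\cc}{\mathsf c}
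\newcommand{\ff}{\mathsf f}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinitely many solutions, for open sets of data, to a three-dimensional free boundary problem for the Stokes equation without surface tension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady Stokes flow of a liquid that surrounds a solid in $\R^3$ and is bounded by a free surface without surface tension is studied. For every smooth solid with connected exterior and every finite $r\ge2$, there is a nonempty $C^\infty$-open set of data (body force, wall velocity of zero net flux, and volume) for which the problem has solutions whose free surface is a topological sphere of class $C^r$. For each such datum the solutions form an infinite-dimensional family: a small displacement of the surface along a closed curve can be prescribed, up to a finite-dimensional correction. Any smooth force can be moved into such an open set by a change that is small in $H^{-1}$. The same phenomenon occurs under uniform gravity, for an open set of wall velocities, if the wall may be permeable and finitely many small obstacles may be added to the solid. The solutions have two highly degenerate stagnation points, at which the normal force has opposite signs. The proof combines a weighted energy estimate with a Nash--Moser iteration.
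\end{abstract}

\tableofcontents

\section{Introduction}

Shape optimization offers several ways to compute the steady free surface of a viscous liquid when surface tension is neglected \cite{Kasumba,BPST,RN}. Each minimizes a cost that vanishes at a solution. To interpret such a computation one needs to know whether solutions exist, whether they survive a perturbation of the data, and whether the data determine them. This paper addresses these questions in three dimensions.

\textit{Main Problem.} Let $A\subset\R^3$ be a nonempty bounded open set with smooth boundary $\Gamma$ and connected exterior. Fix $\alpha>0$ and $\beta\in\{0,1\}$, and put
\[
T(u,p)=-pI+\alpha(Du+\beta Du^\top).
\]
Given a force $f$, a wall velocity $g$ and a volume $V$, we seek a bounded domain $B\supset\overline A$ with boundary $\Sigma$, and a flow in $\Omega=B\setminus\overline A$, such that
\begin{equation}\label{FSP}
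\left\{\begin{aligned}
-\alpha\Delta u+\nabla p=f,\qquad \dive u&=0&&\text{in }\Omega,\\
u&=g&&\text{on }\Gamma,\\
T(u,p)n&=0&&\text{on }\Sigma,\\
u\cdot n&=0&&\text{on }\Sigma,\\
|\Omega|&=V.
\end{aligned}\right.
\end{equation}
Here $n$ is the outward unit normal. The case $\beta=0$ is the problem of Rabago and Notsu \cite{RN}, with a volume constraint added. The case $\beta=1$ is the physical stress-free condition. Our results hold in both cases.

\textit{Known approaches.} The papers \cite{Kasumba,BPST,RN} compute shape derivatives of tracking, Kohn--Vogelius and coupled complex boundary (CCBM) costs. In \cite{RN} the existence of a solution is assumed, and the ill-posedness of the optimization problem is left for later study.

Most existence results for steady viscous free surfaces in three dimensions rely on surface tension, which makes the equation for the surface elliptic. This is so in the work of Solonnikov \cite{Sol} and in the theory of stationary and traveling waves in \cite{LT,ST,BN}. Without surface tension the surface satisfies a nonlocal transport equation. The closest earlier results in this case use the Nash--Moser method. Abergel and Bailly \cite{AB} obtain a unique flow down a three-dimensional channel, where the liquid streams along the surface. Bemelmans \cite{Bem} treats a different problem, that of a free liquid mass near an equilibrium figure. If $\Sigma$ is a topological sphere, the surface velocity must vanish somewhere, and the transport equation degenerates there. We know of no earlier proof that \eqref{FSP} is solvable for an open set of data.

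\textit{New strategy and novelty.} We make the stagnation points very degenerate. The following heuristic explains why this helps. A ripple of frequency $|\xi|$ is carried by the surface flow, and is damped at a rate proportional to $-(f\cdot n)/|\xi|$. Near a nondegenerate sink its frequency grows exponentially. The total damping is then finite, and the ripple is compressed into a singularity. Near a sufficiently degenerate sink, the frequency across the streamlines grows like a small power of time. The total damping is then infinite, provided that $f\cdot n<0$. The same happens backward in time at a degenerate source where $f\cdot n>0$. An arbitrary ripple can therefore emerge from the source and disappear into the sink. Keeping the two points degenerate imposes only finitely many conditions, and the ripples provide enough freedom to meet them.

The tools are classical. We use a positive commutator estimate with a weight adapted to the flow, in the tradition of \cite{Fri,Hor,Vasy}, together with symbol smoothing \cite{Tay} and Moser's iteration \cite{Mos}. As in \cite{LZ}, the loss of derivatives is proportional to the regularity. A finite-dimensional cokernel is removed by perturbation and unique continuation, as in \cite{Henry}.

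\textit{Contributions to the literature.} The data below are smooth, $g$ has zero net flux, and $r\ge2$ is any finite order of regularity.
\begin{itemize}
\item There are $C^\infty$-open sets of data, depending on $r$, for which \eqref{FSP} has an infinite-dimensional family of solutions bounded by $C^r$ topological spheres (Theorem \ref{thm:main}).
\item Such sets are found for every solid, every $g$ and every smooth enclosing sphere, by changing any given force slightly in $H^{-1}$. For the three-dimensional test problem of \cite{RN}, the change can be small in $H^1$ (Theorem \ref{thm:dense}).
\item The force can be exactly uniform gravity, if $g$ is suitably chosen and finitely many small obstacles may be added to the solid (Theorem \ref{thm:gravity}). This $g$ need not be tangential.
\item For these data and $\beta=0$, the CCBM cost has an infinite-dimensional set of exact minimizers of the same volume (Remark \ref{rem:cost}).
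\end{itemize}

Section \ref{sec:form} reduces \eqref{FSP} to an equation on the sphere and states the results. Section \ref{sec:lin} solves the linearized problem. Section \ref{sec:nonlin} contains the iteration and the examples, and Section \ref{sec:concl} concludes. The appendix proves three lemmas on the Stokes system.

\section{The free surface equation and the main results}\label{sec:form}

\subsection{Reduction to an equation on the sphere}

An \emph{enclosing sphere} is a smooth surface $\Sigma_0=\partial B_0$, diffeomorphic to the unit sphere $S$, where $B_0$ is bounded and contains $\overline A$. Put $\Omega_0=B_0\setminus\overline A$ and fix a ball $U\supset\overline{B_0}$. The space of data is
\[
\mathcal D=\Big\{(f,g,V)\in C^\infty(\overline U)^3\times C^\infty(\Gamma)^3\times\R:\ \int_\Gamma g\cdot n=0\Big\}.
\]

\textbf{Notations.} On $S$ we use the round metric, its measure $dy$, the $L^2$ pairing $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_s$ of $H^s=H^s(S)$. The projection onto spherical harmonics of degree at most $N$ is $\Pi_N$. We set
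\[
z=y_3,\qquad Y=\nabla z,\qquad \phi=|Y|^2=1-z^2,\qquad k=30,\qquad \rho=\phi^k.
\]
The poles are the points $z=\pm1$, and $\mathcal C=\{z=0\}$ is the equator. A function \emph{vanishes to order $j$} if its derivatives of order less than $j$ vanish at both poles. The field $\rho Y$ flows from south to north and vanishes to order $2k+1$.

Fix a diffeomorphism $\iota:S\to\Sigma_0$. By reparametrizing the outward normal lines we obtain collar coordinates $x=\Theta(y,t)$ with $\Theta(y,0)=\iota(y)$ and $dx=dy\,dt$. The $S$-component of a vector $v$ in these coordinates is denoted by $v^\parallel$. For a small function $h$ on $S$, put
\[
\Phi_h(y)=\Theta(y,h(y)),\qquad \Sigma_h=\Phi_h(S),\qquad \nu_h=\nabla_x(t-h(y))\circ\Phi_h .
\]
Then $\nu_h\,dy$ is the vector area element of $\Sigma_h$. The corresponding liquid domain has volume $|\Omega_h|=|\Omega_0|+\int h\,dy$.

The \emph{state} $(u,p)$ is the solution in $\Omega_h$ of the first three lines of \eqref{FSP}. Define
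\[
\cF_h=\nu_h\cdot u\circ\Phi_h,\qquad X_h=u^\parallel\circ\Phi_h,\qquad \ff_h=f\circ\Phi_h .
\]
We always have $\int\cF_h\,dy=0$, and the kinematic condition is $\cF_h=0$. The three rows of $T(u,p)$ are tangent to $\Sigma_h$. Their $S$-components form a triple $\sT_h$ of vector fields on $S$.

The equations $\dive u=0$ and $Tn=0$ determine $p$ and $\partial_nu$ on $\Sigma_h$ linearly from the tangential derivatives of $u$. Moreover $u\circ\Phi_h=D\Phi_hX_h+\cF_h\partial_t\Theta$. Hence
\begin{equation}\label{Texpr}
\sT_h\ \text{is a linear first-order differential expression in }(X_h,\cF_h),
\end{equation}
with coefficients that are smooth functions of $(y,h,\nabla h,\nabla^2h)$.

For $b:S\to\R^3$, let $(v^b,q^b)$ solve the homogeneous Stokes system in $\Omega_h$ with $v^b=0$ on $\Gamma$ and $(T(v^b,q^b)\circ\Phi_h)\nu_h=b$. The Neumann-to-Dirichlet operator is $\cN_hb=v^b\circ\Phi_h$.

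\begin{lemma}\label{lem:deriv}
Put $\bb\theta=\theta\ff_h+\dive(\theta\sT_h)$. At a small smooth $h$, the derivatives with respect to $h$ are
\begin{equation}\label{deriv}
-\cF_h'\theta=\dive(\theta X_h)-\nu_h\cdot\cN_h\bb\theta,\qquad
X_h'\theta=(\cN_h\bb\theta)^\parallel+\theta\,(\partial_tu^\parallel)\circ\Phi_h .
\end{equation}
\end{lemma}

\begin{proof}
Differentiability is part of Lemma \ref{lem:tame} below. Let $\varphi$ be smooth and vanish on $\Gamma$. Differentiating $\int_{\Omega_h}(T:D\varphi-f\cdot\varphi)\,dx=0$ gives, for the shape derivative $(u',p')$,
\[
\int_{\Omega_h}T(u',p'):D\varphi\,dx=\int_S\theta\big(\ff_h\cdot\varphi\circ\Phi_h-\sT_h:\nabla(\varphi\circ\Phi_h)\big)\,dy .
\]
Thus $u'\circ\Phi_h=\cN_h\bb\theta$, which gives the second formula. Write $u=(u^\parallel,u^t)$ in the collar. Then $\cF_h=u^t-u^\parallel\cdot\nabla h$ at $t=h(y)$. Differentiating and using $\partial_tu^t=-\dive_yu^\parallel$ gives the first formula.
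\end{proof}

\subsection{Properties of the state problem}

For an integer $b\ge0$ we use the weighted norm
\begin{equation}\label{wnorm}
\|\theta\|_{s,b}=\sum_{j=0}^b\|\rho^j\theta\|_{s-b+j},\qquad\text{so that}\qquad \|\theta\|_{s-b}\le\|\theta\|_{s,b}\lesssim\|\theta\|_s .
\end{equation}
For $s\ge b$, Moser's product inequality gives
\begin{equation}\label{moser}
\|a\theta\|_{s,b}\lesssim\|a\|_{L^\infty}\|\theta\|_{s,b}+\|a\|_s\|\theta\|_{L^\infty}.
\end{equation}
The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:tame}
Fix integers $j\ge0$ and $s\ge j+4$.
\begin{enumerate}
\item[(i)] The map $(h,f,g)\mapsto(\cF_h,X_h,\sT_h,\ff_h)$ is $C^2$ near $h=0$ from $H^{s+3}\times C^{s+3}\times H^{s+1}(\Gamma)$ to $H^s$. The operator $\cN_h:H^{s-1}\to H^s$ depends continuously on small $h\in H^{s+3}$.
\item[(ii)] If $\|h\|_6$ is small and $(f,g)$ is bounded in the spaces above, then
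\[
\|(\cF_h,X_h,\sT_h,\ff_h)\|_s\lesssim1+\|h\|_{s+3}.
\]
\item[(iii)] If $\|h\|_6$ is small, then
\[
\|(\nu_h\cdot\cN_h-\nu_0\cdot\cN_0)b\|_{s,j}\lesssim\|h\|_6\|b\|_{s-1,j}+\|h\|_{s+2}\|b\|_3 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:NtD}
The operator $\cN_0$ is a symmetric classical pseudodifferential operator of order $-1$, whose principal symbol is independent of $A$. Moreover:
\begin{enumerate}
\item[(i)] For smooth real $\ff$, the principal symbol of $\theta\mapsto\nu_0\cdot\cN_0(\theta\ff)$ has real part $a(y,\xi)(\ff\cdot n)/|\xi|$, where $a>0$ is homogeneous of degree zero.
\item[(ii)] The flow $v^b$ is defined for every distribution $b$ and is analytic in $\Omega_0$. If $v^b\equiv0$, then $b$ is a constant multiple of $\nu_0$.
\item[(iii)] If $b=c\nu_0$ and $\cN_0b=0$ on a nonempty open set, with $c$ constant, then $b=c\nu_0$ on $S$.
\end{enumerate}
\end{lemma}

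\begin{lemma}\label{lem:jets}
Let $X$ be a smooth vector field on $S$ and let $\mathsf t,\ff:S\to\R^3$ be smooth. For every small $\eps>0$ there is a smooth pair $(w,\pi)$ on $\R^3$ with $\dive w=0$ such that, on $\Sigma_0$,
\[
w\cdot n=0,\qquad w^\parallel=X,\qquad T(w,\pi)n=\mathsf t,\qquad -\alpha\Delta w+\nabla\pi=\ff .
\]
It is supported where $|t|\le\eps$ and $y\in\operatorname{supp}(X,\mathsf t,\ff)$. If $X=0$, then $Dw$ and $\pi$ are bounded uniformly in $\eps$.
\end{lemma}

\subsection{The main results}

\begin{definition}\label{def:flex}
Let $r\ge2$ be an integer, and let $\Omega_0$ solve \eqref{FSP} for a datum $d_0\in\mathcal D$. We call $d_0$ \emph{$r$-flexible at $\Sigma_0$} if, for some choice of $\iota$, there are a neighborhood $\mathcal O$ of $d_0$ in $\mathcal D$, a neighborhood $\mathcal Z$ of $0$ in $C^\infty(\mathcal C)$, and a finite-dimensional space $D_{\mathcal C}\subset C^\infty(\mathcal C)$ with the following property. For every $d\in\mathcal O$ and every $\eta\in\mathcal Z$, problem \eqref{FSP} with datum $d$ has a solution $(\Omega_h,u,p)$ such that $h$, $u$, $p$ are of class $C^r$ and
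\[
h|_{\mathcal C}-\eta\in D_{\mathcal C}.
\]
\end{definition}

Different $\eta$ in a complement of $D_{\mathcal C}$ give different free surfaces. This is what we mean by an infinite-dimensional family of solutions.

\begin{definition}
A smooth solution of \eqref{FSP} in $\Omega_0$, with datum $(f_0,g_0,V_0)$, is a \emph{polar flow} if, for some $\iota$ and some constant $c>0$, its surface velocity is $X_0=c\rho Y$ and
\begin{equation}\label{signs}
f_0\cdot n<0\ \text{ at the north pole},\qquad f_0\cdot n>0\ \text{ at the south pole}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $(f_0,g_0,V_0)$ be the datum of a polar flow and let $r\ge2$. Then there is a force $f_1$ such that $(f_1,g_0,V_0)$ is $r$-flexible at $\Sigma_0$. The difference $f_1-f_0$ can be taken arbitrarily small in $C^\infty$ and supported arbitrarily close to $\Sigma_0$.
\end{theorem}

\begin{theorem}\label{thm:dense}
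Let $\Sigma_0$ be any enclosing sphere, and let $(f_*,g,|\Omega_0|)\in\mathcal D$, $r\ge2$ and $\eps>0$. There is a smooth force $f_1$, equal to $f_*$ outside the $\eps$-neighborhood of $\Sigma_0$, such that $(f_1,g,|\Omega_0|)$ is $r$-flexible at $\Sigma_0$ and
\[
\|f_1-f_*\|_{H^{-1}(U)}<\eps .
\]
If $g=0$ and $f_*=\nabla p_*$ with $p_*=0$ on $\Sigma_0$, one can also require $\|f_1-f_*\|_{H^1(U)}<\eps$.
\end{theorem}

The last case includes the test problem of \cite{RN}, where $A$ is a ball about the origin and $f_*=-10x$, with $\Sigma_0$ any larger concentric sphere.

\begin{theorem}\label{thm:gravity}
Let $f=-\gamma e_3$ with $\gamma>0$. Suppose that $0\in A$ and that $\overline A$ lies in the open unit ball, and let $r\ge2$ and $\eps>0$. One can add to $A$ finitely many disjoint solid spheroids of diameter less than $\eps$ (possibly none), and choose a wall velocity $g$ on the enlarged solid, so that $(f,g,|\Omega_0|)$ is $r$-flexible at the unit sphere.
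\end{theorem}

\begin{remark}\label{rem:cost}
Let $\beta=0$. The CCBM state of \cite{RN} is the unique complex Stokes flow with $Tn+i(u\cdot n)n=0$ on $\Sigma$, and the cost is
\[
\tfrac12\int_\Omega\big(|\operatorname{Im}u|^2+|\operatorname{Im}p|^2\big)\,dx .
\]
A real solution of \eqref{FSP} is this state. Thus, for data near a flexible datum, the cost attains the value zero on an infinite-dimensional family of domains of the same volume.
\end{remark}

\section{Solution of the linearized problem}\label{sec:lin}

Fix a polar flow. Multiplying $(u,p,f,g)$ by a constant, we assume that $X_0=\rho Y$. By \eqref{Texpr}, $\sT_0$ vanishes to order $2k$.

\subsection{Some concepts from pseudodifferential calculus}

Put $\jx=(1+|\xi|^2)^{1/2}$ and
\[
m(y,\xi)=\rho(y)+\mu\jx^{-1},\qquad 0<\mu\le1 .
\]
For real $a,b$, let $S^{a,b}$ consist of the symbols that satisfy, in local coordinates,
\[
|\partial_y^i\partial_\xi^j\mathsf a|\le C_{ij}\jx^{a+|i|/4-|j|}m^b .
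\]
These classes do not depend on $\mu$. The distance to the poles is $O(m^{1/(2k)})$, and $m^{-1/(2k)}\lesssim\jx^{1/4}$. It follows that a smooth function vanishing to order $j$ belongs to $S^{0,j/(2k)}$, and that
\[
m^b\in S^{0,b},\qquad \partial_ym^b\in S^{0,b-1/(2k)},\qquad S^{-1,0}\subset S^{0,1}.
\]

Since $\jx^{-1}\lesssim m\lesssim1$, these are subclasses of the usual classes of type $(1,\frac14)$. The standard expansions \cite[Chapter 18]{Hor}, carried to sufficiently many terms, therefore give their calculus. Both indices add under composition. Each further term in the expansion of a product, an adjoint or a change of coordinates lowers the first index by $3/4$. Elliptic operators have parametrices.

Let $H^{a,b}$ be the Sobolev space with weight $\jx^am^b$. Operators in $\Op S^{a,b}$ map $H^{a+a',b+b'}$ to $H^{a',b'}$. If $\mathsf a\in S^{2a,2b}$ with $a\ge b\ge0$, and $\operatorname{Re}\mathsf a\gtrsim\jx^{2a}m^{2b}$ for large $|\xi|$, then G\aa rding's inequality holds:
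\begin{equation}\label{garding}
\operatorname{Re}\langle\Op(\mathsf a)\vt,\vt\rangle\ge c\|\vt\|_{H^{a,b}}^2-C\|\vt\|_0^2 .
\end{equation}
In particular, \eqref{wnorm} is an equivalent norm on $H^{s,b}$ when $b$ is an integer and $s\ge b\ge0$.

\subsection{Solvability up to finitely many conditions}

A \emph{coefficient set} is a smooth quadruple $\cc=(h,X,\sT,\ff)$ in which $X$ vanishes to order $2k+1$ and $\sT$ vanishes to order $2k$. It need not come from a flow. Put
\[
[\cc]_s=\|(h,X-X_0,\sT-\sT_0,\ff-\ff_0)\|_{s+70},
\]
where $\ff_0=f_0\circ\iota$, and define
\[
\bb_\cc\theta=\theta\ff+\dive(\theta\sT),\qquad
L_\cc\theta=\dive(\theta X)-\nu_h\cdot\cN_h\bb_\cc\theta,\qquad
P_\cc\vt=L_\cc(z\vt).
\]
The operators of the polar flow carry the index $0$. The substitution $\theta=z\vt$ imposes zero data on the equator. It also turns both poles into sinks and gives the force term the same sign at both.

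\begin{proposition}\label{prop:lin}
There is an $\ell_0\ge100$, independent of $A$, with the following property. For every integer $\ell\ge\ell_0$ there are $\delta>0$, an integer $N$, and an operator $\sK$ with smooth kernel and range in $\operatorname{Ran}\Pi_N$, such that, whenever $[\cc]_{5\ell}<\delta$,
\begin{equation}\label{low}
\|\vt\|_{4\ell}\le C\|(P_\cc+\sK)\vt\|_{5\ell}\qquad(\vt\in H^{25\ell}).
\end{equation}
For every smooth $F$, the equation $(P_\cc+\sK)\vt=F$ has a unique solution in $H^{25\ell}$, and
\begin{equation}\label{high}
\|\vt\|_{25\ell}\le C\big(\|F\|_{26\ell}+[\cc]_{26\ell}\|F\|_{5\ell}\big).
\end{equation}
The constant $C$ is independent of $\cc$.
\end{proposition}

The proof rests on two lemmas. In both, $\sigma\in\{5\ell,26\ell\}$ and $\vt$ is smooth and real.

\begin{lemma}\label{lem:coercive}
For $\ell\ge\ell_0$ there is a real operator $\sM=\sM_\sigma\in\Op S^{2\sigma,2\ell-1}$, injective on distributions, such that
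\[
\langle(P_0+\eps(1-\Delta))\vt,\sM\vt\rangle\ge c\|\vt\|_{\sigma,\ell}^2-C\|\vt\|_0^2\qquad(0\le\eps\le1).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the nonlocal terms.} Put $Z=z\rho Y$ and write
\[
P_0\vt=\dive(\vt Z)+Q_0\vt+Q_1\vt,
\]
where
\[
Q_0\vt=-\nu_0\cdot\cN_0\dive(z\vt\sT_0),\qquad Q_1\vt=-\nu_0\cdot\cN_0(z\vt\ff_0).
\]
Both operators lie in $\Op S^{0,1}$. Denote their principal symbols by $q_0,q_1$. Since $|\sT_0|\lesssim\rho$ and $\phi+z^2=1$,
\begin{equation}\label{q0}
|q_0|\le C|z|\rho\le\rho\,(\phi/4+C_0z^2),
\end{equation}
with $C_0$ independent of $A$. We take $\ell_0=100+C_0$. Also $|q_1|\lesssim|\xi|^{-1}$. By Lemma \ref{lem:NtD}(i) and \eqref{signs},
\begin{equation}\label{q1}
\operatorname{Re}q_1\ge c_1|\xi|^{-1}\quad\text{near both poles},\qquad c_1>0 .
\end{equation}

\textit{Step 2: the transport term.} Let $\mathsf p=Z\cdot\xi$, let $H=\partial_\xi\mathsf p\cdot\partial_y-\partial_y\mathsf p\cdot\partial_\xi$, and put $\omega=\xi/\jx$. From $\nabla Y=-zI$ and $\nabla\rho=-2kz\rho Y/\phi$ we get
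\[
\nabla Z=\rho\big[(1-2kz^2/\phi)\,Y\otimes Y-z^2I\big].
\]
Consequently
\begin{gather*}
\dive Z=\rho\,[\phi-2(k+1)z^2],\qquad H\rho=-2kz^2\rho^2,\\
H\log\jx=\rho\big[z^2|\omega|^2-(Y\cdot\omega)^2+2kz^2(Y\cdot\omega)^2/\phi\big].
\end{gather*}
Set
\[
W=\jx^\sigma m^{\ell-1/2},\qquad \lambda=\rho/m,\qquad \sigma'=\sigma-(\ell-\tfrac12)(1-\lambda)\in(0,\sigma].
\]
Then
\begin{equation}\label{HW}
-H\log W=(2\ell-1)kz^2\rho\lambda-\sigma'H\log\jx .
\end{equation}

\textit{Step 3: the multiplier.} The last term of $H\log\jx$ is too large to be absorbed by the first term of \eqref{HW}. It is a multiple of $\mathsf p$, however, so it can be cancelled. Take a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Put
\[
\mathsf q=2k\sigma'\chi(\lambda)\frac{z\,Y\cdot\xi}{\phi\jx^2},\qquad\text{so that}\qquad
\mathsf{pq}=2k\sigma'\chi(\lambda)\,\rho z^2\frac{(Y\cdot\omega)^2}{\phi}.
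\]
On the support of $\chi(\lambda)$ the function $\phi$ is comparable to $m^{1/k}$. Hence $\mathsf q\in S^{-1,-1/(2k)}\subset S^{-3/4,0}$.

Let $\sM=\sM'+\sM''$, where $\sM'$ is symmetric with principal symbol $W^2$ and $\sM''$ has principal symbol $i\mathsf qW^2$. Both can be chosen real, because $W$ is even and $\mathsf q$ is odd in $\xi$. We add a large constant to $\sM'$, which does not change its principal symbol. Then \eqref{garding} makes $\sM$ injective on $C^\infty$. By ellipticity it is injective on distributions.

The operator $Z\cdot\nabla+\frac12\dive Z$ is skew-symmetric, and $\mathsf p\in S^{1,1+1/(2k)}$. The calculus therefore shows that the symmetric part of $\sM^*P_0$ has symbol $W^2\mathfrak s$ modulo $S^{2\sigma-1/2,2\ell}$, where
\[
\mathfrak s=\tfrac12\dive Z-H\log W+\mathsf{pq}+\operatorname{Re}(q_0+q_1)\in S^{0,1}.
\]

\textit{Step 4: positivity.} By \eqref{q0}, \eqref{HW} and $(Y\cdot\omega)^2\le\phi$,
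\[
\mathfrak s\ge\rho\Big\{\frac\phi4+z^2\big[(2\ell-1)k\lambda-k-1-C_0-\sigma-2k\sigma(1-\chi(\lambda))\big]\Big\}+\operatorname{Re}q_1 .
\]
If $\lambda\ge\frac12$, the square bracket is at least $4\ell-46-C_0\ge1$. Thus $\mathfrak s\ge m/8+\operatorname{Re}q_1$. The last term is positive near the poles and is $o(m)$ elsewhere as $|\xi|\to\infty$.

If $\lambda\le\frac12$, then $\rho\le\mu\jx^{-1}$ and $m\le2\mu\jx^{-1}$. For large $|\xi|$ the point $y$ is near a pole, and \eqref{q1} gives $\mathfrak s\ge(c_1-C_1\mu)\jx^{-1}$, with $C_1$ independent of $\mu$. We fix $\mu<c_1/(2C_1)$.

In both cases $\mathfrak s\gtrsim m$ for large $|\xi|$, and \eqref{garding} proves the lemma for $\eps=0$. A second application of \eqref{garding} gives $\langle(1-\Delta)\vt,\sM\vt\rangle\ge-C\|\vt\|_0^2$, which covers $\eps>0$.
\end{proof}

\begin{lemma}\label{lem:pert}
If $[\cc]_{5\ell}$ is small, then
\[
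|\langle(P_\cc-P_0)\vt,\sM\vt\rangle|\lesssim\Xi\,\|\vt\|_{\sigma,\ell},\qquad
\Xi=[\cc]_{5\ell}\|\vt\|_{\sigma,\ell}+[\cc]_\sigma\|\vt\|_5 .
\]
\end{lemma}

\begin{proof}
Since $|\langle F,\sM\vt\rangle|\lesssim\|F\|_{\sigma,\ell-1}\|\vt\|_{\sigma,\ell}$, any term that is $O(\Xi)$ in $H^{\sigma,\ell-1}$ may be discarded.

\textit{Step 1: reduction to a transport term.} Taylor's formula and a partition of unity give
\[
z(X-X_0)=\sum_i a_iZ_i,\qquad \|a_i\|_{C^{s+2}}\lesssim[\cc]_s .
\]
The sum is finite, the $Z_i$ are fixed smooth vector fields vanishing to order $2k+1$, and $a_i,Z_i$ are supported in a chart. There are similar representations of $\dive(z(X-X_0))$ and $\sT-\sT_0$, with fixed factors vanishing to order $2k$. Multiplication by such a factor maps $H^{\sigma,\ell}$ to $H^{\sigma,\ell-1}$. Also $H^{\sigma,\ell}\subset H^{\sigma-1,\ell-1}$. Hence \eqref{moser} gives
\begin{gather*}
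\|\vt\dive(z(X-X_0))\|_{\sigma,\ell-1}+\|(\bb_\cc-\bb_0)(z\vt)\|_{\sigma-1,\ell-1}\lesssim\Xi,\\
\|\bb_0(z\vt)\|_{\sigma-1,\ell-1}\lesssim\|\vt\|_{\sigma,\ell},\qquad \|\bb_\cc(z\vt)\|_3\lesssim\|\vt\|_4 .
\end{gather*}
With Lemma \ref{lem:tame}(iii), this shows that $(P_\cc-P_0)\vt-\sum_ia_iZ_i\cdot\nabla\vt$ is $O(\Xi)$ in $H^{\sigma,\ell-1}$.

\textit{Step 2: smoothing of the coefficient.} Consider one term $a\,Z_i\cdot\nabla\vt$ in its chart, and put $v=Z_i\cdot\nabla\vt$. Let $(\varphi_j)$ be an even Littlewood--Paley partition, and let $a^{(j)}$ be a smooth truncation of $a$ to frequencies $\lesssim2^{j/4}$. Put
\[
a^\sharp(y,\xi)=\sum_ja^{(j)}(y)\varphi_j(\xi).
\]
This symbol is real. Both $a^\sharp$ and $\partial_ya^\sharp$ lie in $S^{0,0}$, with all seminorms $O(\|a\|_{C^1})$. Since $\|a-a^{(j)}\|_{L^\infty}\lesssim2^{-j(\ell+2)}\|a\|_{C^{4\ell+8}}$, the product inequality gives
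\[
\|(a-a^{(j)})\varphi_j(D)v\|_\sigma\lesssim2^{-j}\big(\|a\|_{C^{4\ell+8}}\|v\|_{\sigma-\ell-1}+\|a\|_\sigma\|v\|_2\big)\lesssim2^{-j}\Xi .
\]
Summing over $j$, we may replace $av$ by $\mathsf A\vt=\tilde\chi\,a^\sharp(y,D)v$. Here $\tilde\chi$ is a fixed cutoff in the chart, equal to $1$ on the support of $a$.

\textit{Step 3: the commutator.} Modulo $S^{0,1}$, the symbol of $\mathsf A$ is $i\mathsf p_1$, where $\mathsf p_1=\tilde\chi a^\sharp Z_i\cdot\xi$ is real and
\[
\mathsf p_1\in S^{1,1+1/(2k)},\qquad \partial_y\mathsf p_1\in S^{1,1}.
\]
Thus $\mathsf A+\mathsf A^*\in\Op S^{0,1}$. Because $\partial_yW^2\in S^{2\sigma,2\ell-1-1/(2k)}$, the Poisson bracket of $W^2$ and $\mathsf p_1$ lies in $S^{2\sigma,2\ell}$. The remaining terms in the expansion of $[\sM',\mathsf A]$ lie in that class too. Therefore
\[
[\sM',\mathsf A]+(\mathsf A+\mathsf A^*)\sM'+2(\sM'')^*\mathsf A\in\Op S^{2\sigma,2\ell},
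\]
with seminorms $O(\|a\|_{C^1})$. The quadratic form of this operator is $2\langle\mathsf A\vt,\sM\vt\rangle$, which is thus $O([\cc]_{5\ell}\|\vt\|_{\sigma,\ell}^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Put $P^\eps=P_\cc+\eps(1-\Delta)$, and first take $\sM=\sM_{5\ell}$. For small $\delta$ the two lemmas give
\[
\langle P^\eps\vt,\sM\vt\rangle\ge c\|\vt\|_{5\ell,\ell}^2-C\|\vt\|_0^2\qquad(0\le\eps\le1).
\]
For some $N$ and all $\vt$ we have
\[
C\|\vt\|_0^2\le\tfrac c2\|\vt\|_{5\ell,\ell}^2+N\|\Pi_N\sM\vt\|_0^2 .
\]
Otherwise there would be functions $\vt_N$, bounded in $H^{5\ell,\ell}$, with $\|\vt_N\|_0=1$ and $\Pi_N\sM\vt_N\to0$. A subsequence would converge in $L^2$ to a nonzero element of $\ker\sM$, which is impossible.

With $\sK=N\Pi_N\sM$ we obtain
\[
\|\vt\|_{5\ell,\ell}\lesssim\|(P^\eps+\sK)\vt\|_{5\ell},
\]
uniformly in $\eps$. The case $\eps=0$ gives \eqref{low} by density. For $\eps>0$, the operator $P^\eps+\sK$ is elliptic of index zero and injective. So there is a smooth solution $\vt_\eps$ of $(P^\eps+\sK)\vt_\eps=F$, and $\|\vt_\eps\|_5\lesssim\|F\|_{5\ell}$.

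Now apply the two lemmas with $\sigma=26\ell$, decreasing $\delta$ if necessary. They give
\[
\|\vt_\eps\|_{26\ell,\ell}\lesssim\|F-\sK\vt_\eps\|_{26\ell}+(1+[\cc]_{26\ell})\|\vt_\eps\|_5\lesssim\|F\|_{26\ell}+[\cc]_{26\ell}\|F\|_{5\ell}.
\]
A weak limit as $\eps\to0$ solves the equation and satisfies \eqref{high}. Uniqueness follows from \eqref{low}.
\end{proof}

\begin{remark}\label{rem:smoothing}
The proposition remains true, with the same $\sK$, if we add to $\cN_h$ a smoothing operator of sufficiently small norm from $L^2$ to $H^{26\ell}$. In both energy estimates the new term is at most a small multiple of $\|\vt\|_{\sigma,\ell}^2$, plus $C[\cc]_\sigma\|\vt\|_5\|\vt\|_{\sigma,\ell}$.
\end{remark}

\subsection{Removal of the remaining conditions}\label{sub:remove}

Let $\mathsf jX$ be the pair of $2k$-jets of a vector field $X$ at the poles. It takes values in a finite-dimensional space $\mathbb J$. We shall solve
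\begin{equation}\label{G}
\cG(h):=\big(-\cF_h+|\Omega_h|-V,\ \mathsf jX_h\big)=0 .
\end{equation}
Since $\cF_h$ has mean zero, the first component vanishes exactly when $\Omega_h$ solves \eqref{FSP}. The second component keeps the stagnation points degenerate. Accordingly, we consider the operators
\[
\cL\theta=\Big(L_\cc\theta+\int\theta\,dy,\ J\theta\Big),\qquad \cL:H^{25\ell}\to\mathbb G:=H^{5\ell}\times\mathbb J,
\]
where $[\cc]_{5\ell}<\delta$ and $J:H^{4\ell}\to\mathbb J$ is bounded. At a smooth solution of \eqref{G} close to the polar flow, $\cG'$ has this form, with $J=\mathsf jX_h'$. An \emph{obstruction} is a continuous linear form on $\mathbb G$ that vanishes on the range of $\cL$.

For smooth $G=(F,\jmath)$ put
\[
RG=z\,(P_\cc+\sK)^{-1}(1-\Pi_N)F,\qquad \cA G=G-\cL RG .
\]
If $RG=z\vt$, then
\[
\cA G=\Big(\Pi_NF+\sK\vt-\int z\vt\,dy,\ \jmath-J(z\vt)\Big).
\]
By \eqref{low}, $\cA$ extends to a bounded projection of $\mathbb G$ onto the finite-dimensional space $\cE=\operatorname{Ran}\Pi_N\times\mathbb J$. Put $\cB=\cA\cL$.

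\begin{lemma}\label{lem:finite}
\begin{enumerate}
\item[(i)] The space of obstructions has dimension $\dim\cE-\operatorname{rank}\cB$.
\item[(ii)] The operators $\cA$ and $\cB$ are locally bounded and strongly continuous in $(\cc,J)$, for the $H^{5\ell+70}$ norm of $\cc$ and the operator norm of $J$.
\item[(iii)] Some $\theta\in\ker\cL$ does not vanish identically on the equator.
\item[(iv)] Let $\theta\in\ker\cL$. Suppose that $(\cc_\eps,J_\eps)\to(\cc,J)$ and $\eps^{-1}\cL_\eps\theta\to\dot G$ in $\mathbb G$ as $\eps\downarrow0$, and that $\operatorname{rank}\cB_\eps\le\operatorname{rank}\cB$. Then every obstruction of $\cL$ vanishes on $\dot G$.
\end{enumerate}
These statements also hold when the perturbations of Remark \ref{rem:smoothing} are allowed.
\end{lemma}

\begin{proof}
(i) An obstruction $\Lambda$ satisfies $\Lambda=\Lambda\cA$ on smooth elements, hence everywhere. So the obstructions are exactly the forms $\Lambda_0\cA$ with $\Lambda_0\in\cE^*$ and $\Lambda_0\cB=0$.

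(ii) Let $\vt,\vt'$ be the solutions given by Proposition \ref{prop:lin} for $\cc,\cc'$ and the same smooth $F$. By \eqref{low},
\[
\|\vt'-\vt\|_{4\ell}\lesssim\|(P_{\cc'}-P_\cc)\vt\|_{5\ell}\to0\qquad\text{as }\cc'\to\cc .
\]
The uniform bound \eqref{low} and density complete the argument.

(iii) Since $\cB$ has finite rank, there is a smooth $\theta_1\in\ker\cB$ with $\theta_1|_{\mathcal C}\ne0$. The function $\theta=\theta_1-R\cL\theta_1$ has the same trace on $\mathcal C$, and $\cL\theta=\cB\theta_1=0$.

(iv) The range of $\cB_\eps$ contains vectors converging to a basis of $\operatorname{Ran}\cB$. It also contains $\eps^{-1}\cB_\eps\theta$, which converges to $\cA\dot G$. The rank condition forces $\cA\dot G\in\operatorname{Ran}\cB$. Now use the description of the obstructions in (i).
\end{proof}

Consider $\cL=\cG'(0)$ at a smooth solution of \eqref{G} in $\Omega_0$, with surface velocity $X$. Write an obstruction as $\Lambda(F,\jmath)=\langle\psi,F\rangle+\tau(\jmath)$, with $\psi\in H^{-5\ell}$. Define a vector distribution $\mathsf s\in H^{-5\ell}$ by
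\[
\langle\mathsf s,v\rangle=\tau(\mathsf jv^\parallel)-\langle\psi,\nu_0\cdot v\rangle .
\]
By \eqref{deriv},
\begin{equation}\label{pairing}
\Lambda\cL\theta=\Big\langle\psi,\dive(\theta X)+\int\theta\,dy\Big\rangle+\langle\cN_0\mathsf s,\bb\theta\rangle+\tau\big(\mathsf j(\theta\,\partial_tu^\parallel)\big).
\end{equation}
We also note that
\begin{equation}\label{trivial}
\mathsf s\in\R\nu_0\quad\Longrightarrow\quad\Lambda=0 .
\end{equation}
Indeed, if $\mathsf s=-c\nu_0$, normal test fields give $\psi=c$ and tangential ones give $\tau=0$. Since $L_\cc\theta$ always has mean zero, $\Lambda\cL1=0$ then gives $c=0$.

\begin{proposition}\label{prop:noobs}
There are smooth solutions of \eqref{G} in $\Omega_0$, with the same $g_0$ and $V_0$ as the polar flow, for which $\cG'(0)$ has no nonzero obstruction. The changes in the flow and the force can be taken arbitrarily small in $C^\infty$ and supported in any given neighborhood of $\iota(\mathcal C)$.
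\end{proposition}

\begin{proof}
We may assume that the neighborhood stays away from the poles and from $\Gamma$. Let $\mathcal V$ be the space of smooth pairs $(w,\pi)$, compactly supported in it, with $\dive w=0$ and with $w\cdot n=0$, $T(w,\pi)n=0$ on $\Sigma_0$. Add $(w,\pi)$ to the flow and $-\alpha\Delta w+\nabla\pi$ to the force. The result is another solution of \eqref{G}, and its operator $\cL$ depends affinely on $(w,\pi)$.

In a small open neighborhood of $0$ in $\mathcal V$, choose a pair that maximizes $\operatorname{rank}\cB$. Let $\Lambda$ be an obstruction for it. By Lemma \ref{lem:finite}(iii), there are $\theta\in\ker\cL$ and $y_0\in\mathcal C$ with $\theta(y_0)\ne0$. Put $\zeta=\cN_0\mathsf s$. Lemma \ref{lem:finite}(iv) and \eqref{pairing} give
\begin{equation}\label{variation}
\langle\psi,\dive(\theta\dot X)\rangle+\langle\zeta,\theta\dot\ff+\dive(\theta\dot\sT)\rangle=0
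\end{equation}
for the surface data $(\dot X,\dot\sT,\dot\ff)$ of every element of $\mathcal V$.

By Lemma \ref{lem:jets}, $\dot X$ and $\dot\ff$ can be any smooth fields supported near $y_0$. First take $\dot X=0$. Then $\dot\sT=0$ by \eqref{Texpr}, so $\theta\zeta=0$ near $y_0$. Since $\theta\in H^{25\ell}$ and $\zeta\in H^{-5\ell}$, we may divide by $\theta$ and conclude that $\zeta=0$ there. Next let $\dot X$ be arbitrary. Then \eqref{variation} gives $\theta\nabla\psi=0$, so $\psi$ is constant near $y_0$.

Thus, near $y_0$, the distribution $\mathsf s$ is a constant multiple of $\nu_0$ and $\cN_0\mathsf s=0$. Lemma \ref{lem:NtD}(iii) and \eqref{trivial} give $\Lambda=0$.
\end{proof}

\section{Solution of the nonlinear problem}\label{sec:nonlin}

\subsection{The iteration}

\begin{proposition}\label{prop:NM}
Let $\ell\ge\max(\ell_0,r)$. Consider a smooth solution of \eqref{G} in $\Omega_0$, with datum $d_1$ and with coefficient set satisfying $[\cc_1]_{5\ell}<\delta$. If $\cG'(0)$ has no nonzero obstruction, then $d_1$ is $r$-flexible at $\Sigma_0$.
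\end{proposition}

\begin{proof}
\textit{Step 1: a right inverse.} By Lemma \ref{lem:finite}(i), $\cB$ maps some finite-dimensional space $D\subset C^\infty(S)$ bijectively onto $\cE$. By part (ii), this persists for all $(\cc,J)$ near those of the given solution, with a uniformly bounded inverse. For smooth $G$, put
\[
\theta_D=(\cB|_D)^{-1}\cA G,\qquad z\vt=R(G-\cL\theta_D).
\]
Then $\cL(\theta_D+z\vt)=G-\cA G+\cB\theta_D=G$.

For a pair $\mathsf y=(\theta_D,\vt)$ write
\[
\hat{\mathsf y}=\theta_D+z\vt,\qquad |\mathsf y|_s=\|\theta_D\|_0+\|\vt\|_s,\qquad \Pi_N\mathsf y=(\theta_D,\Pi_N\vt).
\]
By \eqref{low} and \eqref{high}, our solution of $\cL\hat{\mathsf y}=G$ satisfies
\begin{equation}\label{inverse}
|\mathsf y|_{4\ell}\lesssim\|G\|_{5\ell},\qquad |\mathsf y|_{25\ell}\lesssim\|G\|_{26\ell}+[\cc]_{26\ell}\|G\|_{5\ell}.
\end{equation}

\textit{Step 2: approximate solutions.} Let $h$ be smooth and small in $H^{6\ell}$, and let the datum be near $d_1$. Subtract from $X_h$ and $\sT_h$ their Taylor polynomials at the poles, of degrees $2k$ and $2k-1$ respectively, multiplied by fixed cutoffs. Together with $h$ and $\ff_h$, this gives a coefficient set $\cc_h$. Let $\cL_h$ be the operator with coefficients $\cc_h$ and with $J=\mathsf jX_h'$.

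By Lemma \ref{lem:tame}, Step 1 applies to $\cL_h$, the second derivative of $\cG:H^{6\ell}\to\mathbb G$ is bounded, and
\begin{equation}\label{tameG}
\|\cG(h)\|_{26\ell}+[\cc_h]_{26\ell}\lesssim1+\|h\|_{27\ell}.
\end{equation}
By \eqref{Texpr}, the coefficients of the subtracted polynomials are $O(\|\cG(h)\|_{5\ell})$. Hence \eqref{deriv} gives
\begin{equation}\label{quad}
\|(\cG'(h)-\cL_h)\theta\|_{5\ell}\lesssim\|\cG(h)\|_{5\ell}\|\theta\|_{6\ell},\qquad \|\cL_h\theta\|_{5\ell}\lesssim\|\theta\|_{6\ell}.
\end{equation}

\textit{Step 3: convergence.} Extend $\eta\in C^\infty(\mathcal C)$ to $\tilde\eta\in C^\infty(S)$ by a fixed continuous linear operator. Assume that $\|\tilde\eta\|_{27\ell}$ is small. Let $N_0$ be large, $N_{j+1}=N_j^{3/2}$ and $K_j=N_j^\ell$. Starting from $\mathsf x_0=0$, define
\[
h_j=\tilde\eta+\hat{\mathsf x}_j,\qquad \cL_{h_j}\hat{\mathsf y}_j=-\cG(h_j),\qquad \mathsf x_{j+1}=\mathsf x_j+\Pi_{N_j}\mathsf y_j,
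\]
where $\mathsf y_j$ is given by Step 1. Every $h_j$ is smooth. Put $e_j=\|\cG(h_j)\|_{5\ell}$ and $E_j=1+|\mathsf x_j|_{27\ell}$.

As long as the iterates are small in $H^{6\ell}$, \eqref{inverse} and \eqref{tameG} give $|\mathsf y_j|_{4\ell}\lesssim e_j$ and $|\mathsf y_j|_{25\ell}\lesssim E_j$. Therefore
\[
|\Pi_{N_j}\mathsf y_j|_{6\ell}\le CK_j^2e_j,\qquad E_{j+1}\le CK_j^2E_j,\qquad |\mathsf y_j-\Pi_{N_j}\mathsf y_j|_{6\ell}\le CK_j^{-19}E_j .
\]
Taylor's formula and \eqref{quad} then give
\[
e_{j+1}\le C\big(K_j^4e_j^2+K_j^{-19}E_j\big).
\]
Suppose that $e_j\le K_j^{-9}$ and $E_j\le K_j^5$. If $N_0$ is large, it follows that
\[
e_{j+1}\le2CK_j^{-14}\le K_{j+1}^{-9},\qquad E_{j+1}\le CK_j^7\le K_{j+1}^5 .
\]
The increments have total norm at most $C\sum_jK_j^{-7}$ in $|\cdot|_{6\ell}$, so for large $N_0$ the iterates remain small. Fix such an $N_0$. The initial condition $e_0\le K_0^{-9}$ holds for all $(d,\eta)$ near $(d_1,0)$, and the induction closes.

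The $h_j$ converge in $H^{6\ell}$ to a solution $h=\tilde\eta+\theta_D+z\vt$ of \eqref{G}. Its trace satisfies $h|_{\mathcal C}-\eta\in D|_{\mathcal C}$. Since $\ell\ge r$, the surface and the state are of class $C^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\ell\ge\max(\ell_0,r)$ and combine Propositions \ref{prop:noobs} and \ref{prop:NM}.
\end{proof}

\subsection{Examples near a given force}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
By Theorem \ref{thm:main}, it suffices to find a polar flow whose force is close to $f_*$ in the stated sense.

Solve the Stokes Dirichlet problem in $\Omega_0$ with force $f_*$, with velocity $g$ on $\Gamma$, and with the tangential velocity $D\iota(\rho Y)$ on $\Sigma_0$. Call the solution $(u^*,p^*)$. Apply Lemma \ref{lem:jets}, with a small collar width $\eps'$, to
\[
X=0,\qquad \mathsf t=-T(u^*,p^*)n,\qquad \ff=-zn-f_* .
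\]
Then $(u^*+w,p^*+\pi)$ is a polar flow for the force $f_0=f_*-\alpha\Delta w+\nabla\pi$, and
\[
\|f_0-f_*\|_{H^{-1}}\lesssim\|Dw\|_{L^2}+\|\pi\|_{L^2}\lesssim\sqrt{\eps'}.
\]

In the hydrostatic case, apply Lemma \ref{lem:jets} with $X=\rho Y$ and $\mathsf t=\ff=0$. Let $x_\pm$ be the images of the poles and let $\chi\in C_c^\infty(\R^3)$ satisfy $\chi(0)=1$. Put
\[
\pi_1=t\sum_\pm a_\pm\,\chi\big((x-x_\pm)/\eps'\big).
\]
The constants $a_\pm$ can be chosen, independently of $\eps'$, so that $f_*+\nabla\pi_1$ satisfies \eqref{signs}. Since $|D^2\pi_1|\lesssim1/\eps'$ on a support of volume $O(\eps'^3)$, we have $\|\nabla\pi_1\|_{H^1}\lesssim\sqrt{\eps'}$. For every $c>0$ the pair $(cw,\ p_*+\pi_1+c\pi)$ is a polar flow. Its force tends to $f_*$ in $H^1$ as $c,\eps'\to0$.
\end{proof}

\subsection{An example with uniform gravity}

\begin{proof}[Proof of Theorem \ref{thm:gravity}]
\textit{Step 1: a polar flow.} We first find a homogeneous Stokes flow $(u,\tilde p)$ in $\R^3\setminus\{0\}$ with
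\[
u=\rho Y,\qquad T(u,\tilde p)n=-\gamma zn\qquad\text{on }S .
\]
On each sphere about the origin, the velocity and the traction determine the pressure and the radial derivative of the velocity. The Stokes system is therefore a first-order linear system, in the radius, for the velocity and the traction. It commutes with rotations, so it preserves the isotypic components of the rotation group, which are finite-dimensional. Our Cauchy data are polynomial and lie in finitely many of these components. We thus have a linear ordinary differential system with smooth coefficients on $(0,\infty)$, and the flow exists.

Put $p=\tilde p-\gamma x_3$. Let $A'$ be obtained from $A$ by adding finitely many spheroids of diameter less than $\eps$, with disjoint closures contained in the liquid. Then $(u,p)$ is a polar flow around $A'$, with $\iota=\mathrm{id}$, $f=-\gamma e_3$ and $g=u|_{\partial A'}$.

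Fix $\ell\ge\max(\ell_0,r)$, recalling that $\ell_0$ does not depend on $A'$. Choose $A'$ so that the space of obstructions has the least possible dimension, and let $\Omega_0$ be its liquid domain. By Proposition \ref{prop:NM}, it suffices to show that this dimension is zero.

\textit{Step 2: one more obstacle.} Add the obstacle $x_0+\eps'O$, where $x_0\in\Omega_0$ and $O$ is a spheroid centered at the origin. In $\cL$, only the operator $\cN_0$ changes. Call its replacement $\cN_0^{\eps'}$.

The new flow with traction $b$ is the projection of $v^b$, in the energy inner product, onto the solenoidal fields that vanish on the obstacle. Hence $\langle(\cN_0-\cN_0^{\eps'})b,b\rangle$ is the least energy of a solenoidal field that vanishes on $\partial A'$ and equals $v^b$ on the obstacle. The classical expansion of this Stokes capacity (see \cite{All,GS}) is
\begin{equation}\label{capacity}
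\langle(\cN_0-\cN_0^{\eps'})b,b\rangle=\eps'\,v^b(x_0)\cdot\mathsf Rv^b(x_0)+o(\eps')\,\|v^b\|_{C^1(B')}^2 .
\end{equation}
Here $B'\Subset\Omega_0$ is a fixed ball about $x_0$, and $\mathsf R$ is the resistance matrix of $O$. Indeed, the nonconstant part of $v^b$ can be extended from the obstacle with energy $O(\eps'^3)\|v^b\|^2_{C^1(B')}$. For constant data, the rescaled energy converges to that of the decaying flow outside $O$.

Every Sobolev norm of $b$, also of negative order, controls $\|v^b\|_{C^1(B')}$. By polarization, \eqref{capacity} is therefore an expansion of operators from $H^{-s}$ to $H^s$, for every $s$.

\textit{Step 3: no obstruction remains.} Let $\Lambda$ be an obstruction, and choose $0\ne\theta\in\ker\cL$. The minimality of $A'$, Lemma \ref{lem:finite}(iv), \eqref{pairing} and \eqref{capacity} give
\[
v^{\mathsf s}(x_0)\cdot\mathsf R\,v^{\bb\theta}(x_0)=0 .
\]
A prolate spheroid with axis $e$ has $\mathsf R=aI+a'e\otimes e$, which is positive definite with $a'\ne0$ \cite{HB}. As $e$ varies, these matrices span all symmetric matrices. So at each point of $\Omega_0$ one of the two flows vanishes. By analyticity, one of them vanishes identically.

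Suppose that $v^{\bb\theta}\equiv0$. Then $\cL\theta=0$ gives $\dive(\theta\rho Y)=0$, that is, $\partial_z(\theta\rho\phi)=0$ along meridians. Since $\theta$ is bounded and $\rho\phi$ vanishes at the poles, $\theta=0$, a contradiction. Hence $v^{\mathsf s}\equiv0$. Lemma \ref{lem:NtD}(ii) and \eqref{trivial} give $\Lambda=0$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The three-dimensional Stokes free boundary problem without surface tension is solvable for open sets of smooth data, although its free surface must contain stagnation points. For the data found here, the solutions form infinite-dimensional families even at fixed volume. No cost functional that vanishes at every solution can distinguish between them, so a further selection principle is needed.

Several questions remain. Our neighborhoods depend on $r$, and we do not prove that $C^\infty$ surfaces exist on an open set of data. The construction needs the force to point out of the liquid at one stagnation point, so it does not cover small $C^\infty$ perturbations of a force that points inward everywhere. We also make no claim about stability for the time-dependent flow. It would be useful to know whether any of these solutions are limits of solutions with small surface tension.

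\appendix
\section{Lemmata proofs}

\subsection{Proof of Lemma \ref{lem:tame}}

Pull the Stokes system back to $\Omega_0$ by the map $(y,t)\mapsto(y,t+\chi(t)h(y))$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. Let $\cS_h$ send $\mathsf v=(v,q)$ to its force, its divergence, its trace on $\Gamma$ and its traction $T\nu_h$. The coefficients of $\cS_h$ are smooth functions of $(x,h,\nabla h,\nabla^2h)$. Put
\begin{align*}
\mathbb H^s&=H^{s+1/2}(\Omega_0)^3\times H^{s-1/2}(\Omega_0),\\
\mathbb K^s&=H^{s-3/2}(\Omega_0)^3\times H^{s-1/2}(\Omega_0)\times H^s(\Gamma)^3\times H^{s-1}(S)^3 .
\end{align*}
The Poincar\'e and Korn inequalities, the inf-sup condition and elliptic regularity \cite{ADN} show that $\cS_0:\mathbb H^s\to\mathbb K^s$ is an isomorphism for $s\ge4$. The map $h\mapsto\cS_h$ is smooth from a small ball of $H^{s+2}$ to the bounded operators between these spaces. Inverting $\cS_h$ and taking traces proves (i).

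Extend $\rho$ smoothly to $\overline{\Omega_0}$, and define $\mathbb H^{s,j}$ and $\mathbb K^{s,j}$ as in \eqref{wnorm}. By the Leibniz rule,
\[
\|[\cS_0,\rho^i]\mathsf v\|_{\mathbb K^{s'}}\lesssim\|\rho^{i-1}\mathsf v\|_{\mathbb H^{s'-1}}+\|\rho^{i-2}\mathsf v\|_{\mathbb H^{s'-2}},
\]
where the last term is absent for $i=1$. Induction on $i$ gives $\|\mathsf v\|_{\mathbb H^{s,j}}\lesssim\|\cS_0\mathsf v\|_{\mathbb K^{s,j}}$. Moser's product and composition inequalities give
\[
\|(\cS_h-\cS_0)\mathsf v\|_{\mathbb K^{s,j}}\lesssim\|h\|_6\|\mathsf v\|_{\mathbb H^{s,j}}+\|h\|_{s+2}\|\mathsf v\|_{\mathbb H^4}.
\]
For small $\|h\|_6$ we absorb the first term, beginning with the case $(s,j)=(4,0)$. This yields
\[
\|\mathsf v\|_{\mathbb H^{s,j}}\lesssim\|\cS_h\mathsf v\|_{\mathbb K^{s,j}}+\|h\|_{s+2}\|\cS_h\mathsf v\|_{\mathbb K^4}.
\]
The case $j=0$ gives (ii). For (iii), let $\cS_h\mathsf v_h=(0,0,0,b)$. Apply the estimates above to
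\[
\cS_0(\mathsf v_h-\mathsf v_0)=-(\cS_h-\cS_0)\mathsf v_h,
\]
take traces, and use \eqref{moser} for the factor $\nu_h$. \qed

\subsection{Proof of Lemma \ref{lem:NtD}}

We use the following standard facts about a uniquely solvable elliptic boundary problem with smooth coefficients and boundary; see \cite[Chapter 20]{Hor} and \cite{Roi}. The solution operator extends continuously to distributional boundary data. The solution attains these data as generalized traces, and it is smooth up to the boundary wherever they are smooth. Its other traces are given by classical pseudodifferential operators, whose principal symbols are those of the half-space problem. Symmetry of $\cN_0$ follows from symmetry of the energy form.

In the half-space $x_3<0$, the decaying Stokes flows with tangential frequency $e_1$ are
\[
v=\big(a+c\,x_3(i,0,1)\big)e^{x_3+ix_1},\qquad q=2\alpha c\,e^{x_3+ix_1},\qquad c=-ia_1-a_3,\quad a\in\mathbb C^3 .
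\]
At $x_3=0$ their traction has amplitude
\[
b=\alpha\big(2a_1-i(1-\beta)a_3,\ a_2,\ 2a_3+i(1-\beta)a_1\big).
\]
Therefore
\[
a_3=\frac{2b_3-i(1-\beta)b_1}{\alpha\,(4-(1-\beta)^2)} .
\]
Rotation invariance and homogeneity give (i).

Stokes flows are analytic in the interior. If $v^b\equiv0$, the pressure is constant, so $b\in\R\nu_0$. This proves (ii). The same constant-pressure solution shows that $\cN_0\nu_0=0$.

For (iii) we may therefore assume $c=0$. The flow is then smooth up to a patch of $\Sigma_0$ on which its velocity and traction vanish. Its extension by zero across the patch is a weak Stokes flow, and hence is analytic. Since $\Omega_0$ is connected, $(v^b,q^b)=0$, and so $b=0$. \qed

\subsection{Proof of Lemma \ref{lem:jets}}

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. In the collar put
\begin{gather*}
\mathsf Z=\chi(t/\eps)\,(tX+t^2\mathsf Z_1+t^3\mathsf Z_2),\qquad (w^\parallel,w^t)=(\partial_t\mathsf Z,-\dive_y\mathsf Z),\\
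\pi=\chi(t/\eps)\,(\pi_0+t\pi_1).
\end{gather*}
Then $\dive w=0$, and on $\Sigma_0$ we have $w\cdot n=0$ and $w^\parallel=X$.

Since $\partial_t\Theta$ is normal to $\Sigma_0$, the remaining conditions form a triangular system. The tangential traction determines $\mathsf Z_1$, and the normal traction determines $\pi_0$. The tangential force then determines $\mathsf Z_2$, and the normal force determines $\pi_1$. Each unknown is a linear differential expression in $(X,\mathsf t,\ff)$ that does not depend on $\eps$. This gives the support property. If $X=0$, then $\pi$ and the derivatives of $\mathsf Z$ up to order two are bounded uniformly in $\eps$. \qed

\end{document}
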